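\documentclass[letterpaper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\pcal}{\mathcal{P}}
\newcommand{\scal}{\mathcal{S}}
\newcommand{\hcal}{\mathcal{H}}
\newcommand{\good}{\mathcal{G}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\itemname}[1]{\textup{[#1]}}

\begin{document}

\title{The Price of Contracting and Pruning:\\
Optimal Partial Reconstruction of Birth--Death Phylogenies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a constant factor, how many edges of a random phylogeny must be given up by a method that, with high probability, reports no false edge. The phylogeny is a supercritical birth--death tree with $n$ expected leaves. The data are $k$ sites of the two-state symmetric model under a molecular clock, with correlations decaying at $\theta$ times the net diversification rate. For $k$ between a large multiple of $\log n$ and the point where about one edge is lost, the best forest loses a fraction of order $(k/\log n)^{-1/\max\{2,\,4\theta-2\}}$ of the edges, with an extra logarithm at $\theta=1$. The transition is thus at twice the Kesten--Stigum threshold. For $k\le n$, methods that contract but do not prune are polynomially worse exactly when $\theta>3/4$, and methods that see only a worst-case distorted metric with one accuracy and one radius are polynomially worse for every $\theta$. Complete reconstruction takes $n^{\max\{2,\,4\theta-2\}}$ sites, up to logarithmic factors.
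\end{abstract}

\section{Introduction}

The evolutionary tree of a group of species is usually inferred from aligned molecular sequences of limited length. Two kinds of edges resist inference. Short edges carry few mutations, and the mutations on deep edges are overwritten before they reach the leaves. The classical guarantees for fast-converging methods~\cite{ESSW} control both difficulties through bounds on the branch lengths.

Daskalakis, Mossel and Roch~\cite{DMR} showed how to do without such bounds. Their algorithm \emph{contracts} edges that are too short, \emph{prunes} edges that are too deep, and returns a forest with no false edge. The user chooses one threshold for length and one for depth, and the sequence length dictates a trade-off between the two. A four-leaf example shows that the depth they attain from a distorted metric is essentially optimal in the worst case. That example does not tell us how much of a large tree has to be lost, or how the loss is divided between the two kinds of edges.

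In this paper, we answer these questions for the standard model of speciation, the birth--death tree. This model is a natural test for methods without branch bounds: a tree with $n$ leaves has edges of length about $1/n$ and edges of length of order $\log n$. For two-state symmetric sequences under a molecular clock, we prove a lower bound on the fraction of edges lost by any reliable method, and we match it with a polynomial-time algorithm. We then show that two familiar restrictions can each cost a polynomial factor. One is to output a single contracted tree. The other is to summarize the data by a distorted metric.

\subsection{How many edges must be given up?}

\paragraph{The tree.}
Fix $q>0$ and let $F(h)=1+q(e^h-1)$. A single lineage starts at height $t$ and runs down to height $0$. Each lineage at height $h$ splits into a left and a right lineage at rate $b(h)=F'(h)/F(h)$. Call the resulting tree $T$. Its leaf set $L$ is labelled by a uniformly random permutation of $1,\ldots,N$, where $N=|L|$. We write
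\[
n=\E N=F(t).
\]
The case $q=1$ is the Yule tree. In general, take a birth--death process with birth rate $\lambda\ge1$ and death rate $\lambda-1$, sample each extant species with probability $f$, and condition on the sample being nonempty. The tree of the sample is $T$, with $q=f\lambda$~\cite{LS}. Both $b(h)$ and $F(h)e^{-h}$ lie between $\min\{1,q\}$ and $\max\{1,q\}$.

\paragraph{The input.}
Fix $\theta>0$. A \emph{site} is a sign $\sigma\in\{-1,+1\}$ that is uniform at the top of $T$ and flips at rate $\theta/2$ along each lineage. This is the Cavender--Farris--Neyman (CFN) model. If $h(u,v)$ is the height of the most recent common ancestor of leaves $u,v$, then, given $T$,
\[
\E[\sigma_u\sigma_v]=\rho(h(u,v)),\qquad\text{where}\quad \rho(h)=e^{-2\theta h}.
\]
The additive metric is $d(u,v)=2\theta h(u,v)$, and the Kesten--Stigum threshold is $\theta=1/2$ (see~\cite{MS}). A method observes $k$ independent sites at the leaves. It may be randomized, and it knows $\theta$, $q$ and $n$. Throughout,
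\[
\eps=\sqrt{\frac{\log n}{k}}.
\]

\paragraph{The output.}
A \emph{forest} is a partition of $L$ together with an unrooted phylogenetic tree on each part. It is \emph{correct} if each of these trees is obtained from the restriction of $T$ to its part by contracting edges. It is \emph{disjoint} if the subtrees of $T$ spanned by the parts have no vertex in common. Each internal edge $e$ of the unrooted version of $T$ is surrounded by four subtrees. A quartet $u_1u_2|u_3u_4$ \emph{distinguishes} $e$ if it has one leaf in each of them, with $u_1,u_2$ on the same side of $e$.

\begin{definition}[Reliability and Loss]
A forest \emph{recovers} $e$ if it is correct and one of its trees displays a quartet that distinguishes $e$. A method is \emph{reliable} if its output is correct with probability at least $1-1/n$. Its \emph{loss} is
\[
\frac1n\,\E\big[\text{number of internal edges of $T$ that are not recovered}\big].
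\]
Probabilities and expectations are over the tree, the input and the method.
\end{definition}

\subsection{Main results}

For real $a$, let
\[
\psi_a(\eps)=
\begin{cases}
\eps, & a<1,\\
\eps\log(1/\eps), & a=1,\\
\eps^{1/a}, & a>1.
\end{cases}
\]
The letters $c,C$ denote positive constants that depend only on $\theta$ and $q$, and $\asymp$ denotes equality up to such constants. We always take $n$ sufficiently large.

\begin{theorem}[Main Result]\label{thm:main}
Suppose that $k\ge C\log n$ and $\psi_{2\theta-1}(\eps)\ge 1/n$.
\begin{enumerate}
\item \itemname{Lower Bound} Every reliable method has loss at least $c\,\psi_{2\theta-1}(\eps)$, whether or not its forest is disjoint.
\item \itemname{Upper Bound} There is a reliable polynomial-time algorithm with loss at most $C\,\psi_{2\theta-1}(\eps)$. On every fixed clock tree with at most $n^2$ leaves, its forest is correct and disjoint with probability at least $1-1/n$.
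\end{enumerate}
\end{theorem}

\paragraph{Contraction alone.}
In a clock tree, one might hope to contract the deep edges instead of pruning them. This is optimal only up to $\theta=3/4$.

\begin{theorem}[Tree Case]\label{thm:tree}
Suppose that $C\log n\le k\le n$. Among reliable methods that always output a single tree on $L$, the smallest loss is of order $\eps$ if $\theta\le3/4$, and of order $\eps^{2/(4\theta-1)}$ if $\theta>3/4$. This order is attained in polynomial time.
\end{theorem}

\paragraph{Distorted metrics.}
A symmetric matrix $\hat d$ is a \emph{$(\tau,M)$-distortion} of $d$ if $|\hat d(u,v)-d(u,v)|<\tau$ whenever either entry is below $M+\tau$. Call a pair $\tau,M>0$ \emph{admissible} if
\[
\eps\, e^{M+\tau}\le 1-e^{-\tau}.
\]
Up to a constant factor in $k$, this includes all the pairs that \cite[Lemma~1]{DMR} obtains from $k$ sites.

\begin{theorem}[Distorted Metrics]\label{thm:dist}
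Suppose that $C\log n\le k\le n$.
\begin{enumerate}
\item \itemname{One Scale} For each admissible $(\tau,M)$, one can assign a $(\tau,M)$-distortion to every $T$ so that any reliable method that sees only this matrix has loss at least $c\,\eps^{1/(2\theta+1)}$.
\item \itemname{All Scales} One can assign to every $T$ a matrix that is a distortion for all admissible pairs at once, so that any reliable method that sees only this matrix has loss at least $c\,\psi_{2\theta}(\eps)$.
\end{enumerate}
\end{theorem}

\paragraph{Complete resolution.}
The same arguments give the exponent of the sequence length needed for the whole tree.

\begin{theorem}[Complete Reconstruction]\label{thm:full}
Let $\gamma=\max\{2,4\theta-2\}$ and let $n\to\infty$. If $k=o(n^\gamma)$, every method returns the unrooted topology of $T$ with probability $o(1)$. If $k/(n^\gamma\log n)\to\infty$, with $\log^3 n$ in place of $\log n$ when $\theta=1$, a polynomial-time algorithm returns it with probability $1-o(1)$.
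\end{theorem}

\subsection{Related work}

Forests with deep edges pruned were introduced by Mossel~\cite{Mos07} and developed in~\cite{DHJMMR,MHR}. Gronau, Moran and Snir~\cite{GMS} studied reliable trees with short edges contracted. The two operations were combined in~\cite{DMR}, from which we take the solution concept. These works state their guarantees in terms of the lengths and depths in a given tree. To our knowledge, the optimal loss on birth--death trees has not been determined before.

The closest work on birth--death trees is that of Bocharov et al.~\cite{BHKMS}. They analyze the longest pendant edge and the shortest edges, and draw consequences for sequence length. The exponent $2$ in Theorem~\ref{thm:full} reflects the known quadratic cost of a short edge~\cite{SS}. Polynomial lower bounds caused by depth go back to Mossel~\cite{Mos04}. Martyn and Steel~\cite{MaS} study the interplay of long and short edges on four taxa. What is new in Theorem~\ref{thm:full} is the exact exponent at every mutation rate.

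We borrow several tools. Averaging correlations over clades is due to Roch~\cite{Roch}, who used it to go beyond distorted metrics for discretized branch lengths below the Kesten--Stigum threshold. Our lower bounds use the subadditivity of information on trees of Evans, Kenyon, Peres and Schulman~\cite{EKPS}. We also use Newman's sub-Gaussian inequality~\cite{New} and the description of $T$ as a coalescent point process~\cite{LS}.

\subsection{Discussion of the results}

Table~\ref{tab} compares the four settings. At $\theta=1$, for example, the losses in its four rows have orders at least $\eps^{1/3}$, at least $\eps^{1/2}$, exactly $\eps^{2/3}$ and exactly $\eps\log(1/\eps)$.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}
\hline
Input & Output & Exponent of $\eps$ in the optimal loss\\
\hline\hline
One distortion, as in~\cite{DMR} & forest & at most $1/(2\theta+1)$\\
Distortion at all scales & forest & at most $1/\max\{1,2\theta\}$\\
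Sequences & tree & exactly $1/\max\{1,2\theta-\frac12\}$\\
Sequences & forest & exactly $1/\max\{1,2\theta-1\}$\\
\hline
\end{tabular}
\caption{Exponents for $C\log n\le k\le n$, ignoring factors of $\log(1/\eps)$. Larger is better.}\label{tab}
\end{table}

Here is an informal explanation, for $\theta>1/2$. A fraction $e^{-h}$ of the edges lie near height $h$, and an edge of length $\ell$ there changes correlations by about $\ell e^{-2\theta h}$. The correlation between two leaves is known to within $\eps$. Averaging reduces this error to $\eps e^{-h/2}$ between a leaf and a typical clade, and to $\eps e^{-h}$ between two typical clades. These three errors give the last three rows. A forest only needs to compare typical clades, because it can prune the atypical ones. A single tree must place every leaf. It cannot report a clade until it has excluded each leaf with a very long pendant edge, wherever in the tree that leaf may be.

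\subsection{Organization}

Section~\ref{sec:alg} describes the algorithm and Section~\ref{sec:analysis} proves the upper bounds. The lower bounds are in Section~\ref{sec:lower}, which does not depend on the algorithm. Section~\ref{sec:impl} gives the running time. Two standard probabilistic estimates are proved in Appendix~\ref{app}.

\section{Algorithm}\label{sec:alg}

We assume from here on that $\eps$ is below a small constant. In this section and the next we also assume $k\le n^{4\theta+3}$. This holds in Theorems~\ref{thm:main} and~\ref{thm:tree}, and in Theorem~\ref{thm:full} we may discard any further sites.

\paragraph{Averages.}
For nonempty $A,B\subseteq L$, let
\[
S_A=\frac1{|A|}\sum_{u\in A}\sigma_u,\qquad \ip AB=\E[S_AS_B\mid T],\qquad \|A\|=\ip AA^{1/2}\le1.
\]
Thus $\ip AB$ is the average of $\rho(h(u,v))$ over $A\times B$. By convexity, the norm of a disjoint union is at most the largest norm of its parts.

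\paragraph{Parameters.}
Let $\beta=1$ if $\theta>1/2$, and $\beta=\theta$ otherwise, so that $\beta<2\theta$. The algorithm has a \emph{forest mode} and a \emph{tree mode}. For $j\ge0$ put
\[
\eta_j=\eps e^{(2\theta-\beta)j},\qquad
w_j=\begin{cases}e^{-\beta j/2}\,\eta_j^{-2/3}&\text{in forest mode,}\\ 1&\text{in tree mode,}\end{cases}
\qquad \zeta_j=\eta_j e^{\beta j/2}w_j .
\]
Then $\zeta_j=\eta_j^{1/3}$ in forest mode, and $\zeta_j=\eps e^{(2\theta-\beta/2)j}$ in tree mode. Let $H$ be the largest integer with $\zeta_H\le1$, and let $r_j=H-j+1$. In both modes $H=O(\log(1/\eps))$, $\eta_H\le 1$ and $w_0,w_1\ge1$.

\paragraph{Confidence intervals.}
Split the sites into disjoint batches. Batch $0$ has $\lfloor k/2\rfloor$ sites, and batch $j$, for $2\le j\le H$, has $\lfloor k/(4r_j^2)\rfloor$ sites. Put $\delta_0=C_0\eps$ and $\delta_j=C_0\eps r_j$, where $C_0$ is a large constant. All these numbers are at most $1$. Write $[A,B]_j$ for the empirical mean of $S_AS_B$ on batch $j$, and let $\lo_j(A,B)$ and $\hi_j(A,B)$ be the smaller and the larger of
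\[
[A,B]_j\pm\frac{\delta_j}{2}\sqrt{[A,A]_j\,[B,B]_j}.
\]

\paragraph{Outline.}
The first phase groups the leaves into blocks, which serve only to reduce variance. The second phase uses batch $0$ to build the forest.

\begin{itemize}
\item \textbf{Pre-Processing: Blocks.} Let $\pcal_0=\pcal_1$ be the partition of $L$ into singletons. For $j=2,\ldots,H$, join two blocks $A,B\in\pcal_{j-1}$ if $\lo_j(A,B)\ge\rho(j)$. Merge each connected component into one block of $\pcal_j$.
\item \textbf{Main Loop.} Start with $R=L$ and with the family $\scal$ of all singletons. For $j=0,\ldots,H$, let $A_u$ denote the block of $\pcal_j$ containing $u$, and perform round $j$:
\begin{itemize}
\item \textbf{Pruning.} Call $A\in\pcal_j$ \emph{weak} if $\hi_0(A,A)>2w_j^2$. Remove from $R$ every maximal member of $\scal$ that meets a weak block.
\item \textbf{Certification.} For each $s\in[\rho(j+2),\rho(j)]$, form the graph on $R$ in which $u,v$ are adjacent if $A_u=A_v$ or $\lo_0(A_u,A_v)\ge s$. Add a connected component $X$ to $\scal$ if, for every $v\in R\setminus X$, some $u\in X$ has $\hi_0(A_u,A_v)<s$.
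\end{itemize}
\item \textbf{Output.} In tree mode, add $L$ to $\scal$. For each maximal $X\in\scal$, return the tree on $X$ whose clusters are the members of $\scal$ inside $X$, and forget its root.
\end{itemize}

In tree mode no block is weak, since $\hi_0(A,A)\le3/2$. So nothing is pruned in that mode.

\section{Analysis of the Algorithm}\label{sec:analysis}

Write $L_x$ for the \emph{clade} of a vertex $x$, that is, the set of leaves below it. A \emph{$g$-class} is an equivalence class of the relation $h(u,v)\le g$. For $g\le0$ we take the classes to be singletons. For $0\le g\le t$ the $g$-classes correspond to the lineages at height $g$, and for $g>t$ the only class is $L$.

\subsection{Concentration: Errors scale with the norms}

Let $\good$ be the event that every interval computed by the algorithm satisfies
\begin{equation}\label{eq:good}
\ip AB-\delta_j\|A\|\|B\|\le\lo_j(A,B)\le\ip AB\le\hi_j(A,B)\le\ip AB+\delta_j\|A\|\|B\|.
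\end{equation}

\begin{proposition}[Intervals]\label{prop:int}
For every fixed clock tree with at most $n^2$ leaves, and also for the random tree $T$, we have $\Prob(\good)\ge1-n^{-3}$.
\end{proposition}
\begin{proof}
On a fixed tree, the CFN model is a ferromagnetic Ising model with no external field. Newman's inequality~\cite{New} states that, in such a model, any nonnegative linear combination $S$ of spins satisfies $\E e^{zS}\le\exp(z^2\E S^2/2)$ for all real $z$. Hence $S_AS_B/(\|A\|\|B\|)$ has sub-exponential norm bounded by an absolute constant. By Bernstein's inequality \cite[Lemma~2.7.7 and Theorem~2.8.1]{Ver}, for fixed $A,B$ and large $C_0$,
\[
\big|[A,B]_j-\ip AB\big|\le\frac{\delta_j}4\|A\|\|B\|
\]
except with probability $n^{-9}$. Applied to $(A,B)$, $(A,A)$ and $(B,B)$, this puts the half-width of the interval between $\frac38\delta_j\|A\|\|B\|$ and $\frac58\delta_j\|A\|\|B\|$, and gives \eqref{eq:good}.

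The blocks tested on a batch are independent of that batch. There are at most $2N$ distinct blocks and at most $n$ batches. So the failure probability is at most $4n^{-4}$ when $N\le n^2$. For the random tree, $N$ is geometric with mean $n$, so $\Prob(N>n^2)\le e^{1-n}$.
\end{proof}

On $\good$, a weak block of $\pcal_j$ has norm greater than $w_j$, and any other block of $\pcal_j$ has norm at most $\sqrt2\,w_j$.

\subsection{Soundness: No false edges and no overlaps}

\begin{proposition}[Soundness]\label{prop:sound}
On $\good$, the following hold.
\begin{enumerate}
\item \itemname{Blocks} Each block of $\pcal_j$ lies in a $j$-class.
\item \itemname{Clusters} Each set added in round $j$ is the intersection of the current $R$ with a $g$-class, for some $g\le j+2$.
\item \itemname{Forest} The output is a correct and disjoint forest.
\end{enumerate}
\end{proposition}
\begin{proof}
If $\ip AB\ge\rho(j)$, then some $u\in A$ and $v\in B$ have $h(u,v)\le j$. Part 1 follows by induction.

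For Part 2, write $s=\rho(g)$ with $j\le g\le j+2$. If $h(u,v)>j$, then Part 1 gives $\ip{A_u}{A_v}=\rho(h(u,v))$. If $h(u,v)\le j$, it gives $\ip{A_u}{A_v}\ge\rho(j)$. Therefore
\[
\ip{A_u}{A_v}\ge s\iff h(u,v)\le g.
\]
So a component $X$ lies in one $g$-class, and the test shows that no other leaf of $R$ is in that class.

For Part 3, we maintain the following invariant. The family $\scal$ is laminar, and each member is either disjoint from $R$ or of the form $R\cap L_x$. Certification preserves this by Part 2. Pruning preserves it because only maximal members are removed. Hence the clusters inside a maximal member $X$ all have the form $X\cap L_x$, and the forest is correct. In tree mode all clusters are clades, so adding $L$ does no harm.

Finally, take two parts $X,X'$ of the output, where $X'$ leaves $R$ no earlier than $X$. Consider the moment just before $X$ is removed, or the end of the loop if it never is. Then $X=R\cap L_x$, where $x$ is the most recent common ancestor of $X$, and $X'\subseteq R\setminus X$. Thus $X'$ has no leaf below $x$. The subtree spanned by $X'$ therefore avoids the whole subtree rooted at $x$, which contains the subtree spanned by $X$.
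\end{proof}

\subsection{Certification: A condition on the tree alone}

For $2\le i\le H$, call an $(i-1)$-class $Y$ \emph{$i$-bad} if $\|Y\|>w_i$, or if it contains distinct $(i-2)$-classes $Z,Z'$ with
\[
\delta_i\|Z\|\|Z'\|>\rho(i-1)-\rho(i).
\]
Let $x$ be a branching vertex with height in $(j,j+1]$, where $0\le j\le H$. Let $K$ be the $(j+3)$-class containing $L_x$. Call $x$ \emph{clean} if $K$ contains no $i$-bad class with $i\le j$. Let $\ell_x$ be the minimum of $1$ and the difference in height between $x$ and its parent, with $\ell_x=1$ for the highest branching vertex. Put
\[
\Pi_K=\max\big\{\|Y\|\|Y'\|:\ Y,Y'\subseteq K\text{ distinct $(j-1)$-classes}\big\},\qquad W_K=e^{\beta j}\,\Pi_K.
\]

\begin{proposition}[Certified Clades]\label{prop:cert}
There is a constant $c_0>0$ such that, on $\good$, the clade $L_x$ is added in round $j$ whenever $x$ is clean and
\begin{equation}\label{eq:cond}
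W_K\le c_0\,\ell_x/\eta_j\qquad\text{and}\qquad W_K\le c_0/\zeta_j^2 .
\end{equation}
\end{proposition}
\begin{proof}
Let $i\le j$. A block of $\pcal_i$ that meets $K$ is contained in $K$. We first show that it is a union of $(i-1)$-classes. This is trivial for $i\le1$. For $i\ge2$, let $Y\subseteq K$ be an $(i-1)$-class. The blocks of $\pcal_{i-1}$ that meet $Y$ lie inside $Y$, and by induction they are unions of $(i-2)$-classes. Any two of them satisfy $\ip AB\ge\rho(i-1)$ and $\|A\|\|B\|\le\|Z\|\|Z'\|$ for some distinct $(i-2)$-classes $Z,Z'\subseteq Y$. Since $Y$ is not $i$-bad, $\lo_i(A,B)\ge\rho(i)$. Hence $Y$ lies in one block of $\pcal_i$, as required.

It follows that the blocks of $\pcal_i$ inside $K$ have norm at most $w_i$, so none is weak. A set pruned in round $i$ meets a weak block and lies in an $(i+1)$-class. It is therefore disjoint from $K$. Thus $K\subseteq R$ throughout round $j$.

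Distinct blocks $A,B\in\pcal_j$ inside $K$ satisfy $\|A\|\|B\|\le\Pi_K$. The clade $L_x$ is a union of at least two blocks, so some $u^*\in L_x$ has $\|A_{u^*}\|\le\sqrt{\Pi_K}$. By \eqref{eq:cond},
\[
\delta_0\Pi_K\le C_0c_0\,\ell_x\,\rho(j),\qquad \delta_0\sqrt{\Pi_K}\cdot\sqrt2\,w_j\le C_0\sqrt{2c_0}\,\rho(j).
\]
Let $h$ be the height of $x$, and set $s=\rho(h)-\delta_0\Pi_K$. For small $c_0$ we have $s\in[\rho(j+2),\rho(j)]$, and the following hold.
\begin{itemize}
\item If $u,v\in L_x$ lie in distinct blocks, then $\lo_0(A_u,A_v)\ge s$.
\item If $v\in K\setminus L_x$, then $\hi_0(A_{u^*},A_v)\le\rho(h+\ell_x)+\delta_0\Pi_K<s$, because $\rho(h)-\rho(h+\ell_x)\ge c\,\ell_x\rho(j)$.
\item If $v\in R\setminus K$, then $A_v$ is not weak, and $\hi_0(A_{u^*},A_v)\le\rho(j+3)+C_0\sqrt{2c_0}\,\rho(j)<s$.
\end{itemize}
By the first item, $L_x$ is connected in the graph for $s$. By the other two and the equivalence in the proof of Proposition~\ref{prop:sound}, no other leaf is in the component of $u^*$. So $L_x$ is a component, and it passes the test.
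\end{proof}

\subsection{Counting: Few clades are missed}

We now use the law of $T$. Fix $p=7/4$.

\begin{proposition}[Norm of a Class]\label{prop:norm}
The set $Y$ of leaves below a given lineage at height $g$ satisfies $\E\|Y\|^p\le Ce^{-p\beta g/2}$.
\end{proposition}
\begin{proof}
The size $m=|Y|$ is geometric with mean $\mu=F(g)$. Lemma~\ref{lem:tree} with $\nu=2\theta$ gives $\E[\|Y\|^2\mid m]\le C(m^{-\beta}+\mu^{-\beta})$. Since $\Prob(m=i)\le1/\mu$ for all $i$ and $p\beta/2<1$, we have $\E m^{-p\beta/2}\le C\mu^{-p\beta/2}$. Jensen's inequality, applied conditionally on $m$, finishes the proof.
\end{proof}

\begin{proposition}[Missed Clades]\label{prop:count}
Let $U$ be the number of branching vertices $x$ with $L_x\notin\scal$ at the end of the loop. Then
\[
\E[U\ind_{\good}]\le Cn\Big(e^{-H}+\sum_{j=0}^He^{-j}\big(\eta_j+\zeta_j^{7/2}\big)\Big).
\]
\end{proposition}
\begin{proof}
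The vertices above height $H+1$ contribute at most $Cne^{-H}$. Fix $j\le H$ with $j<t$. The expected number of $(j+3)$-classes is at most $Cne^{-j}$. For such a class $K$, let $m_K$ be the number of its lineages at height $j$. This is geometric with bounded mean, and $K$ has $m_K-1$ branchings above height $j$. Given the tree above height $j$, the subtrees below height $j$ are independent. We consider in turn the three ways in which Proposition~\ref{prop:cert} can fail to apply.

\emph{Vertices that are not clean.} By Proposition~\ref{prop:norm} and Markov's inequality, a given $(i-1)$-class has norm above $w_i$ with probability at most $C\eta_i^{2p/3}=C\eta_i^{7/6}$. (In tree mode this probability is zero.) By independence, the sum of $(\|Z\|\|Z'\|)^p$ over its pairs of distinct $(i-2)$-classes has mean at most $Ce^{-p\beta i}$. So the second kind of badness has probability at most $C(r_i\eta_i)^p$. In total, the class is $i$-bad with probability at most $Cr_i^2\eta_i^{7/6}$.

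Given the tree above height $j$, the expected number of $i$-bad classes in $K$ is thus at most $Cm_Ke^{j-i}r_i^2\eta_i^{7/6}$. Multiply by $m_K$ and sum over $K$ and $i\le j\le H$. The expected number of vertices that are not clean is at most
\[
Cn\sum_{i=2}^H r_i^3e^{-i}\eta_i^{7/6}\le Cn\sum_{i=2}^He^{-i}\eta_i ,
\]
where we used $\eta_i\le e^{-(2\theta-\beta)(r_i-1)}$.

\emph{The second condition in \eqref{eq:cond}.} Bounding the maximum in $\Pi_K$ by a sum, we get
\begin{equation}\label{eq:W}
\E[W_K^p\mid\text{the tree above height }j]\le Cm_K^2 .
\end{equation}
By Markov's inequality, the expected number of vertices in $(j,j+1]$ that violate the second condition is at most $Cne^{-j}\zeta_j^{2p}$.

\emph{The first condition in \eqref{eq:cond}.} We claim that for a given class $K$ and all $\ell>0$,
\begin{equation}\label{eq:short}
\E\big[m_K^2\cdot\#\{x\text{ in $K$ with height in }(j,j+1]:\ \ell_x\le\ell\}\big]\le C\ell .
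\end{equation}
This is clear for $\ell\ge1$. For $\ell<1$, such an $x$ and its parent are two branchings of $K$ above height $j$ whose heights differ by at most $\ell$. Let $\omega=\min\{3,t-j\}$. By Lemma~\ref{lem:tree}, given $m_K$, the heights of these branchings are independent with density at most $C/\omega$. The left side of \eqref{eq:short} is therefore at most $C(\ell/\omega)\E[m_K^4\ind_{m_K\ge2}]\le C\ell$, as claimed.

By \eqref{eq:W}, a vertex $x$ violates the first condition with conditional probability at most $Cm_K^2\min\{1,(\eta_j/\ell_x)^p\}$. Group the vertices by the least integer $i\ge0$ with $\ell_x\le2^i\eta_j$ and apply \eqref{eq:short}. The expected number of violations in $K$ is at most $C\sum_{i\ge0}2^{-ip}\,2^i\eta_j\le C\eta_j$. Summing over $K$ and $j$ completes the proof.
\end{proof}

\subsection{Proof of the upper bounds}

Reliability and disjointness follow from Propositions~\ref{prop:int} and~\ref{prop:sound}.

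In forest mode, put $a=2\theta-\beta$. Then $\zeta_j^{7/2}\le\eta_j=\eps e^{aj}$ for $j\le H$, and $e^{-H}\asymp\eps^{1/a}$. Proposition~\ref{prop:count} gives
\[
\E[U\ind_\good]\le Cn\,\psi_a(\eps)=Cn\,\psi_{2\theta-1}(\eps).
\]

In tree mode, $\eta_j+\zeta_j^{7/2}=\zeta_j(e^{-\beta j/2}+\zeta_j^{5/2})$, and the terms in parentheses have a bounded sum over $j\le H$. The sequence $e^{-j}\zeta_j$ is geometric, so it is at most $\max\{\eps,e^{-H}\}$. Hence
\[
\E[U\ind_\good]\le Cn\max\big\{\eps,\ \eps^{1/(2\theta-\beta/2)}\big\},
\]
which is $n$ times the order stated in Theorem~\ref{thm:tree}.

It remains to pass from clades to edges. Call the highest branching vertex the root. On $\good$, the edge from a branching vertex $x$ to a parent other than the root is recovered if the clades of $x$ and of its grandparent are in $\scal$. The edge joining the two children of the root, if internal, is recovered if $L$ and the clade of one child are in $\scal$. So at most $6U$ internal edges are not recovered. The complement of $\good$ contributes at most $(\E N^2\cdot n^{-3})^{1/2}=o(1)$ edges in expectation. This proves the upper bounds in Theorems~\ref{thm:main} and~\ref{thm:tree}.

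Under the hypothesis of the upper bound in Theorem~\ref{thm:full}, we have $n\psi_{2\theta-1}(\eps)\to0$. So with probability $1-o(1)$ the event $\good$ holds and $U=0$. The laminar family $\scal$ then consists of all the clades of $T$. \qed

\section{Tightness of the Results}\label{sec:lower}

\subsection{Rearrangements: From testing to counting}

Suppose that each labelled plane tree $T$ carries a finite set of \emph{marks} $\phi$, and let $G=G(T)$ be their number. A \emph{rearrangement} is an involution $(T,\phi)\mapsto(T^\phi,\phi^*)$ of marked trees that preserves the set of branching heights. Given those heights, all labelled plane trees are equally likely (Lemma~\ref{lem:tree}). Hence, for every $f\ge0$,
\begin{equation}\label{eq:inv}
\E\sum_\phi f(T,\phi)=\E\sum_\phi f(T^\phi,\phi^*).
\end{equation}
Suppose also that each marked tree comes with a \emph{claim}: a property of outputs that makes them incorrect for $T^\phi$. Let $D(T,\phi)$ be the Kullback--Leibler divergence of the law of the input under $T$ from its law under $T^\phi$.

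\begin{proposition}[Unmade Claims]\label{prop:test}
Assume that $\E G>0$ and
\[
\E G^2\le\sqrt n\,(\E G)^2,\qquad \E\sum_\phi D(T,\phi)\le\frac{\log n}{10}\,\E G .
\]
For any reliable method, the expected number of marks whose claim is not made by the output is at least $\frac12\E G$.
\end{proposition}
\begin{proof}
Draw $(T,\phi)$ from the probability law $\E\sum_\phi(\cdot)/\E G$. Under $P$, run the method on an input from $T$. Under $P'$, run it on an input from $T^\phi$. The divergence of $P$ from $P'$ is at most $\frac1{10}\log n$.

Let $\mathcal E$ be the event that the claim of $(T,\phi)$ is made, and let $\mathrm{err}(T)$ be the probability of an incorrect output given $T$. By \eqref{eq:inv} and the Cauchy--Schwarz inequality,
\[
P'(\mathcal E)\le\frac{\E\sum_\phi\mathrm{err}(T^\phi)}{\E G}=\frac{\E[G\,\mathrm{err}(T)]}{\E G}\le\frac{(\E G^2/n)^{1/2}}{\E G}\le n^{-1/4}.
\]
The data-processing inequality gives $P(\mathcal E)\cdot\frac14\log n\le\frac1{10}\log n+\log2$. So $P(\mathcal E)\le1/2$ for large $n$.
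\end{proof}

To bound divergences we use the following quantity. For a point $o$ of $T$ and $A\subseteq L$, let
\[
I(o,A)=\sum_{u\in A}e^{-2\theta\,\dist(o,u)},
\]
where $\dist$ is path length in units of height. By Lemma~\ref{lem:info}, this bounds the second moment of $\E[\sigma_o\mid\sigma_A]$.

Suppose $\theta>1/2$. Let $m$ be the number of lineages at a height $g\le t$, and let $\mu=\E m=n/F(g)$. For each such lineage $y$, let $N_y$ be its number of leaves, and put $J(y)=\sum_{y'}e^{-4\theta(h(y,y')-g)}$. The sum is over all lineages at height $g$, with $h(y,y)=g$, so $J(y)\ge1$. Lemma~\ref{lem:tree} with $\nu=4\theta$ and $\beta=1$ gives
\begin{equation}\label{eq:J}
\E\sum_yJ(y)\le C\mu,\qquad \E\Big[m\sum_yJ(y)\Big]\le C\mu^2 .
\end{equation}
Let $o$ lie below $y$, at height at least $g-3$. Its distance to a leaf below $y'\ne y$ is at least $2h(y,y')-g$, and its distance to a leaf below $y$ is at least $g-3$. Therefore
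\begin{equation}\label{eq:I}
I(o,L)\le Ce^{-2\theta g}\sum_{y'}N_{y'}\,e^{-4\theta(h(y,y')-g)} .
\end{equation}

\subsection{Forks: The lower bound for forests}

Fix an integer \emph{level} $h$ with $0\le h\le t-4$, and a symmetric measurable set $\Gamma\subseteq(h+1,h+2]^2$. Let $g=h+3$, with $m$ and $\mu$ as above. Then $\mu\asymp ne^{-h}$ and $\mu\ge1+c$.

\begin{definition}[Fork]
If $m\ge2$, a lineage at height $g$ is a \emph{fork} if its subtree has exactly two branchings above height $h$, and their heights form a pair in $\Gamma$. If $m=1$ there are no forks.
\end{definition}

A fork has three lineages at height $h$. Let $A_1,A_2$ be the leaf sets of the left and right lineages below the lower branching. Let $A_3$ be the leaf set of the third lineage, and let $A_4\ne\emptyset$ be the rest of $L$.

We take the forks as marks. The rearrangement exchanges the two subtrees below height $h$ that carry $A_2$ and $A_3$. It leaves $G$ unchanged. The claim is that the output displays a quartet $u_1u_2|u_3u_4$ with $u_i\in A_i$. If this claim is not made, the internal edge between the two branchings is not recovered. Distinct forks, at the same level or at different levels, give distinct edges.

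Let $\pi$ be the probability that the subtree of a given lineage has the required form. By Lemma~\ref{lem:tree}, $\pi$ is of the order of the area of $\Gamma$. Since $m$ is geometric,
\begin{equation}\label{eq:G}
\E G=\pi(\mu-1/\mu)\asymp\pi\mu,\qquad \E G^2\le\pi\mu+2\pi^2\mu^2 .
\end{equation}
In particular, the first hypothesis of Proposition~\ref{prop:test} holds whenever $\pi\mu\ge c/\log n$.

\begin{proposition}[Divergence of a Fork]\label{prop:fork}
Let $\alpha=\max\{0,2\theta-1\}$. Suppose that the input consists of $k$ sites, and that the two heights of each pair in $\Gamma$ differ by at most $\ell\le1$. Then
\[
\E\sum_\phi D(T,\phi)\le Ck\,\ell^2e^{-2\alpha h}\,\E G .
\]
\end{proposition}
\begin{proof}
Fix $T$ and a fork $y$, and consider one site. For $i\le3$, let $o_i$ be the point at height $h+1$ above $A_i$. Let $o_4$ be the point at height $h+2$ below $y$. Put $\xi_i=\E[\sigma_{o_i}\mid\sigma_{A_i}]$ and $s_i=\E\xi_i^2$. An unbranched segment of length $1$ separates $o_i$ from $A_i$, so $|\xi_i|\le e^{-\theta}$.

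The four marginal laws of the $\sigma_{A_i}$ are the same under $T$ and $T^\phi$. With respect to their product, the law of the site under $T$ has density
\[
f=\E_{\sigma_{o_1},\ldots,\sigma_{o_4}}\prod_{i=1}^4(1+\sigma_{o_i}\xi_i)
=1+\sum_{\substack{V\subseteq\{1,2,3,4\}\\ |V|\in\{2,4\}}}\chi_V\prod_{i\in V}\xi_i,
\qquad \chi_V=\E\prod_{i\in V}\sigma_{o_i}.
\]
The density $f'$ under $T^\phi$ has the same form, with coefficients $\chi'_V$, and $f'\ge(1-e^{-\theta})^4$.

Here $-\log\chi_V$ is $\theta$ times the total length of the segments that split $\{o_i:i\in V\}$ into two odd parts. Moving the lower branching up to the upper one changes each length by at most $\ell$, and makes the two trees identical. Hence $|\chi_V-\chi'_V|\le C\ell$. Under the product law the $\xi_i$ are independent and centered, so distinct monomials are orthogonal. Bounding the divergence by the $\chi^2$-divergence, we obtain
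\[
D(T,\phi)\le Ck\,\ell^2\sum_{i<i'}s_is_{i'} .
\]
If $\theta\le1/2$, it suffices to use $s_i\le1$.

If $\theta>1/2$, use $s_i\le I(o_i,A_i)$. Condition on the tree above height $g$ and on $y$ being a fork. The four quantities $I(o_i,A_i)$ are then independent. For $i\le3$ the mean is $F(h)e^{-2\theta(h+1)}\le Ce^{-\alpha h}$. For $i=4$ it is at most $Ce^{-\alpha h}J(y)$, by \eqref{eq:I}. Summing over $y$ and using \eqref{eq:J} gives the bound $Ck\ell^2e^{-2\alpha h}\pi\mu$.
\end{proof}

\paragraph{Choice of levels.}
Let $a\in\{\alpha,2\theta\}$ satisfy $n\psi_a(\eps)\ge1$. Define
\[
\hcal_a=
\begin{cases}
\{0\},&a<1,\\
\{0,1,\ldots,\lfloor\frac12\log(1/\eps)\rfloor\},&a=1,\\
\{\lfloor\frac1a\log(1/\eps)\rfloor-h_0\},&a>1,
\end{cases}
\]
where $h_0$ is a large integer constant. Recall that $t=\log n+O(1)$. When $a=1$, the hypothesis gives $\eps\ge c/(n\log n)$. When $a>1$, it gives $\frac1a\log(1/\eps)\le\log n$. So in all cases every $h\in\hcal_a$ lies in $[0,t-4]$, and
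\begin{equation}\label{eq:levels}
\eps e^{ah}\le1,\qquad n\eps e^{(a-1)h}\ge\frac c{\log n},\qquad \sum_{h'\in\hcal_a}\eps e^{(a-1)h'}\asymp\psi_a(\eps).
\end{equation}

\paragraph{Proof of the lower bound in Theorem~\ref{thm:main}.}
For each $h\in\hcal_\alpha$, let $\Gamma$ consist of the pairs that differ by at most $\ell=c_1\eps e^{\alpha h}$. Then $\pi\asymp\ell$ and $k\ell^2e^{-2\alpha h}=c_1^2\log n$. For a small constant $c_1$, Proposition~\ref{prop:test} applies, by \eqref{eq:G}, \eqref{eq:levels} and Proposition~\ref{prop:fork}. So at least $cn\eps e^{(\alpha-1)h}$ edges are lost in expectation at level $h$. Summing over $\hcal_\alpha$ gives $cn\psi_\alpha(\eps)=cn\psi_{2\theta-1}(\eps)$. \qed

\subsection{Long pendant edges: The lower bound for trees}

We prove the lower bound in Theorem~\ref{thm:tree}. For $\theta\le3/4$ it follows from Theorem~\ref{thm:main}, so let $\theta>3/4$. Let $h$ be the least integer with
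\[
e^{(4\theta-1)h}\ge\kappa/\eps^2,
\]
where $\kappa$ is a large constant. Let $g=h+2$, with $m$ and $\mu\asymp ne^{-h}$ as before. Since $k\le n$ and $4\theta-1>2$, we have $ne^{-2h}\to\infty$.

\paragraph{The rearrangement.}
A lineage at height $g$ is a \emph{host} if its subtree has exactly one branching above height $h$, and that branching lies in $(h+1,h+2]$. It is a \emph{carrier} if its subtree is that of a host with one extra leaf $z$, attached as a right child to the left lineage at a height in $(h,h+1]$. By Lemma~\ref{lem:tree}, a given lineage is a host with probability $\pi_1\asymp1$ and a carrier with probability $\pi_2\asymp e^{-h}$.

A mark is a pair consisting of a host and a carrier. The rearrangement moves $z$ to the left lineage of the host, at the same height. This exchanges the two roles. The claim is that the output is a tree on $L$ with an edge separating the leaves of the host from all other leaves. Such an output is incorrect for $T^\phi$, in which $z$ lies inside the host.

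Let $G_1,G_2$ be the numbers of hosts and carriers, so that $G=G_1G_2$. Since $G_1\le m$ and $\pi_2\mu\to\infty$,
\begin{equation}\label{eq:mom}
\E G\asymp\pi_2\mu^2,\qquad \E[G_1^iG_2^2]\le\E\big[m^i(m\pi_2+m^2\pi_2^2)\big]\le C\pi_2^2\mu^{i+2}\quad(i=1,2).
\end{equation}
In particular $\E G^2\le C(\E G)^2$.

\paragraph{The divergence.}
The leaves other than $z$ have the same joint law under $T$ and $T^\phi$. Let $o,o'$ be the two attachment points, at height $h_z>h\ge1$. Let $\xi,\xi'$ be the conditional means of $\sigma_o,\sigma_{o'}$ given the states of those leaves. The conditional mean of $\sigma_z$ is then $e^{-\theta h_z}\xi$ under $T$ and $e^{-\theta h_z}\xi'$ under $T^\phi$. For two signs with means $v,v'$, the $\chi^2$-divergence is $(v-v')^2/(1-v'^2)$. By Lemma~\ref{lem:info},
\[
D(T,\phi)\le Cke^{-2\theta h}\big(I(o,L)+I(o',L)\big).
\]
Condition on the tree above height $g$, and on two given lineages being a host and a carrier. Each $N_y$ still has mean at most $Ce^g$. So \eqref{eq:I} and \eqref{eq:J} give
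\[
\E\sum_\phi D(T,\phi)\le Cke^{-(4\theta-1)h}\,\pi_1\pi_2\,\E\Big[m\sum_yJ(y)\Big]\le\frac{C\log n}{\kappa}\,\E G ,
\]
with $C$ independent of $\kappa$. For large $\kappa$, Proposition~\ref{prop:test} applies.

\paragraph{The count.}
Let $X$ be the number of hosts whose bipartition is missing from the output, with $X=0$ if there is no carrier. When a carrier exists, the hosts give distinct internal edges of $T$. A tree on $L$ recovers an edge only if it contains its bipartition. So at least $X$ edges are lost. Proposition~\ref{prop:test} says that $\E[XG_2]\ge\frac12\E G$. By the Cauchy--Schwarz inequality, the bound $X\le G_1$ and \eqref{eq:mom},
\[
\E X\ge\frac{(\E[XG_2])^2}{\E[G_1G_2^2]}\ge c\mu\asymp n\,\eps^{2/(4\theta-1)} .
\]
This proves Theorem~\ref{thm:tree}. \qed

\subsection{Rounding: The lower bounds for distorted metrics}

Suppose that the input is $\hat d(u,v)=\varphi(h(u,v))$ for a step function $\varphi$ that takes at most $B$ values on $(h+1,h+2]$. Let $\Gamma$ be the set of pairs of heights in this interval on which $\varphi$ agrees. By the Cauchy--Schwarz inequality, its area is at least $1/B$. Rearranging a fork can only change $h(u,v)$ from one of the two branching heights to the other. The input is therefore unchanged, and $D=0$. By Proposition~\ref{prop:test}, level $h$ contributes at least $ce^{-h}/B$ to the loss, provided $ne^{-h}/B\ge c/\log n$.

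\paragraph{Proof of Theorem~\ref{thm:dist}.}
Note that $\eps\ge n^{-1/2}$.

For Part 1, let $\hat d=\tau\lceil d/\tau\rceil$ where $d<M+\tau$, and $\hat d=+\infty$ elsewhere. This is a $(\tau,M)$-distortion. Put $\eta=\eps^{1/(2\theta+1)}$. If $\tau\ge\eta$, take $h=0$, where $B\le C/\eta$. If $\tau<\eta$, admissibility gives $e^{M+\tau}\le\tau/\eps<\eta^{-2\theta}$. In that case take $h=\lceil\log(1/\eta)\rceil\le t-4$, where $B=1$. Either way the loss is at least $c\eta$.

For Part 2, round each correlation $\rho=e^{-d}$ down to $\hat\rho=\eps\lfloor\rho/\eps\rfloor$, and let $\hat d=-\log\hat\rho$. Let $(\tau,M)$ be admissible. If $d$ or $\hat d$ is below $M+\tau$, then $\rho>e^{-M-\tau}$, and so
\[
1\ge\hat\rho/\rho>1-\eps e^{M+\tau}\ge e^{-\tau}.
\]
Thus $\hat d$ is a $(\tau,M)$-distortion. For $h\in\hcal_{2\theta}$ we can take $B=3/(\eps e^{2\theta h})$. Summing over these levels and using \eqref{eq:levels} gives loss at least $c\psi_{2\theta}(\eps)$. \qed

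\subsection{Complete resolution: The lower bound for the whole tree}

Let $k=o(n^\gamma)$ and fix a large number $\kappa$. If $\theta\le1$, take $h=0$ and $\ell=\kappa/n$. If $\theta>1$, take $h=\lfloor t-\log\kappa\rfloor$ and $\ell=1$. Consider the forks at level $h$ whose two heights differ by at most $\ell$. In both cases $\pi\mu\asymp\kappa$, and Proposition~\ref{prop:fork} gives $\E\sum_\phi D(T,\phi)\to0$. Let $\Delta(T,\phi)$ be the total variation distance between the two laws of the input. By the Pinsker and Cauchy--Schwarz inequalities, $\E\sum_\phi\Delta(T,\phi)\to0$.

Write $P_T(T')$ for the probability that the method outputs the topology of $T'$ when the true tree is $T$. Then $P_T(T)\le P_{T^\phi}(T)+\Delta(T,\phi)$. Fix an integer $r\ge2$, average over the forks, and use \eqref{eq:inv}:
\[
\E\big[\ind_{G\ge r}P_T(T)\big]\le\E\Big[\frac{\ind_{G\ge r}}G\sum_\phi P_T(T^\phi)\Big]+o(1)\le\frac1r+o(1).
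\]
The last step holds because the trees $T^\phi$ have distinct topologies. Also, since $\Prob(m=j)\le1/\mu$ for all $j$,
\[
\Prob(G<r)\le\sum_{i<r}\frac1\mu\sum_{j\ge i}\binom ji\pi^i(1-\pi)^{j-i}=\frac r{\pi\mu}\le\frac{Cr}\kappa .
\]
Letting $n$, then $\kappa$, then $r$ tend to infinity completes the proof of Theorem~\ref{thm:full}. \qed

\section{Implementation}\label{sec:impl}

The algorithm reads the data only through the pairwise correlation matrices of its batches, which take time $O(kN^2)$ to compute. The block averages for one partition take time $O(N^2)$. In round $j$, it suffices to try $s=\rho(j)$ and the values $\lo_0(A,B)$ in the allowed range. Indeed, raising $s$ to the nearest such value leaves the graph unchanged and preserves every successful test. Each of these $O(N^2)$ thresholds takes time $O(N^2)$. The total is $O(kN^2+N^4\log k)$ arithmetic operations.

\section{Concluding remarks}

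The lower bounds hold for methods that know the model, so they also hold for methods, such as that of~\cite{DMR}, that are reliable without a molecular clock. Our algorithm does use the clock. We leave open whether the same loss can be attained by an algorithm that is reliable on all phylogenies. It would also be interesting to extend the results to other substitution models, and to close the logarithmic gap in Theorem~\ref{thm:full}.

\begin{thebibliography}{DHJ{\etalchar{+}}06}
\providecommand{\etalchar}[1]{$^{#1}$}

\bibitem[BHK+23]{BHKMS}
S.~Bocharov, S.~Harris, E.~Kominek, A.~Mooers and M.~Steel.
Predicting long pendant edges in model phylogenies, with applications to biodiversity and tree inference.
\emph{Systematic Biology} 72, 2023.

\bibitem[DHJ+06]{DHJMMR}
C.~Daskalakis, C.~Hill, A.~Jaffe, R.~Mihaescu, E.~Mossel and S.~Rao.
Maximal accurate forests from distance matrices. In \emph{RECOMB}, 2006.

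\bibitem[DMR11]{DMR}
C.~Daskalakis, E.~Mossel and S.~Roch.
Phylogenies without branch bounds: contracting the short, pruning the deep.
\emph{SIAM J. Discrete Math.} 25, 2011. arXiv:0801.4190.

\bibitem[EKPS00]{EKPS}
W.~Evans, C.~Kenyon, Y.~Peres and L.~Schulman.
Broadcasting on trees and the Ising model. \emph{Ann. Appl. Probab.} 10, 2000.

\bibitem[ESSW99]{ESSW}
P.~L. Erd\H{o}s, M.~Steel, L.~Sz\'ekely and T.~Warnow.
A few logs suffice to build (almost) all trees (I). \emph{Random Structures Algorithms} 14, 1999.

\bibitem[GMS12]{GMS}
I.~Gronau, S.~Moran and S.~Snir.
Fast and reliable reconstruction of phylogenetic trees with indistinguishable edges.
\emph{Random Structures Algorithms} 40, 2012.

\bibitem[LS13]{LS}
A.~Lambert and T.~Stadler.
Birth--death models and coalescent point processes: the shape and probability of reconstructed phylogenies.
\emph{Theor. Popul. Biol.} 90, 2013.

\bibitem[MaS12]{MaS}
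I.~Martyn and M.~Steel.
The impact and interplay of long and short branches on phylogenetic information content. arXiv:1206.3031, 2012.

\bibitem[MHR13]{MHR}
R.~Mihaescu, C.~Hill and S.~Rao.
Fast phylogeny reconstruction through learning of ancestral sequences. \emph{Algorithmica} 66, 2013.

\bibitem[Mos04]{Mos04}
E.~Mossel. Phase transitions in phylogeny. \emph{Trans. Amer. Math. Soc.} 356, 2004.

\bibitem[Mos07]{Mos07}
E.~Mossel. Distorted metrics on trees and phylogenetic forests.
\emph{IEEE/ACM Trans. Comput. Biol. Bioinform.} 4, 2007.

\bibitem[MS14]{MS}
E.~Mossel and M.~Steel.
Majority rule has transition ratio 4 on Yule trees under a 2-state symmetric model. \emph{J. Theor. Biol.} 360, 2014.

\bibitem[New75]{New}
C.~M. Newman.
Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41, 1975.

\bibitem[Roc09]{Roch}
S.~Roch.
Sequence-length requirement of distance-based phylogeny reconstruction: breaking the polynomial barrier. arXiv:0908.2061, 2009.

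\bibitem[SS02]{SS}
M.~Steel and L.~Sz\'ekely.
Inverting random functions II: explicit bounds for discrete maximum likelihood estimation, with applications.
\emph{SIAM J. Discrete Math.} 15, 2002.

\bibitem[Ver18]{Ver}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

\end{thebibliography}

\appendix

\section{Probabilistic Estimates}\label{app}

The first part of the next lemma is the coalescent point process description of $T$; see~\cite{LS}.

\begin{lemma}[Branching Heights]\label{lem:tree}
Let $0\le g\le g'\le t$ and $\mu=F(g')/F(g)$. Let $m$ be the number of lineages at height $g$ below a given lineage at height $g'$.
\begin{enumerate}
\item \itemname{Law} The number $m$ is geometric on $\{1,2,\ldots\}$ with mean $\mu$. Given $m$, the $m-1$ branching heights, read from left to right, are independent, and each such height $h$ has $F(g)/F(h)$ uniform on $[1/\mu,1]$. In particular, given the set of heights, all plane trees are equally likely.
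\item \itemname{Pair Sums} If $0<\beta\le1$ and $\nu>\beta$, then
\[
\E\Big[\sum_{y,y'}e^{-\nu(h(y,y')-g)}\ \Big|\ m\Big]\le C\big(m^{2-\beta}+m^2\mu^{-\beta}\big),
\]
where $y,y'$ range over the $m$ lineages, $h(y,y)=g$, and $C$ may depend on $\nu$ and $\beta$.
\end{enumerate}
\end{lemma}
\begin{proof}
A plane tree is determined by its branching heights $h_1,\ldots,h_{m-1}$, read from left to right. Above height $g$ it is the union of one segment starting at $g'$ and one segment starting at each $h_i$. Since $\exp(-\int_g^hb)=F(g)/F(h)$, its density is
\[
\frac1\mu\prod_{i=1}^{m-1}b(h_i)\frac{F(g)}{F(h_i)} .
\]
Each factor in the product is the absolute derivative of $h\mapsto F(g)/F(h)$ at $h_i$. This proves Part 1.

If $y,y'$ are $i$ positions apart, then $h(y,y')$ is the maximum of $i$ of the heights. So $e^{-(h(y,y')-g)}\le C(1/\mu+U_i)$, where $U_i$ is a minimum of $i$ independent uniform variables on $[0,1]$. We have $\E U_i^\nu\le Ci^{-\nu}$ and $\sum_{1\le i<m}i^{-\nu}\le Cm^{1-\beta}$. Summing over pairs gives Part 2.
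\end{proof}

The second lemma is a form of the bound of~\cite{EKPS}. We include the short proof.

\begin{lemma}[Subadditivity]\label{lem:info}
On a fixed tree, for any point $o$ and any $A\subseteq L$, the variable $\xi=\E[\sigma_o\mid\sigma_A]$ satisfies $\E\xi^2\le I(o,A)$.
\end{lemma}
\begin{proof}
Root the tree at $o$ and argue by induction from the leaves. The bound is clear when $o\in A$ or $A=\emptyset$. Passing along a segment of length $\ell$ multiplies both sides by $e^{-2\theta\ell}$. Now suppose that two groups of branches meet at $o$, with conditional means $\xi_1,\xi_2$. Then $\xi=(\xi_1+\xi_2)/(1+\xi_1\xi_2)$. The joint law of $(\xi_1,\xi_2)$ has density $1+\xi_1\xi_2$ with respect to the product of its marginals, which are symmetric. Averaging over signs, with $v_i=\xi_i^2$ independent, gives
\[
\E\xi^2=\E\,\frac{v_1+v_2-2v_1v_2}{1-v_1v_2}\le\E v_1+\E v_2 ,
\]
because $v_1+v_2\le2$.
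\end{proof}

\end{document}
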